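# Tuning a Propensity Score Match for Covariate Balance Is Rerandomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Researchers who match on an estimated propensity score often adjust the score until the matched sample looks balanced. We determine what a search over the coefficients can achieve, and how it changes the estimator, for nearest neighbor matching on a linear index of $d$ continuous covariates. The coefficients within sampling error of the fitted ones behave like $n^{(d-1)/2}$ independent rerandomizations of the study, and this exponent is exact. Three consequences follow. First, a score of fixed dimension can balance $m$ standardized functions if and only if $m=o(\log n)$. Second, imbalance caused by a locally misspecified score can be removed when an overidentification statistic is below $(d-1)\log n$, and cannot be removed when it is above. Third, an outcome-free perturbation of the fitted coefficients, of size $o_p(n^{-1/2})$, eliminates the first-order bias from root-$n$ misspecification for all Lipschitz outcome regressions. With a slowly growing number of matches, the resulting matching estimator attains the semiparametric efficiency bound.

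## 1 Introduction

We observe $n$ independent copies $(T_i,Y_i,X_i)$ of a binary treatment, an outcome and a vector of $d$ pre-treatment covariates. The outcome is $Y_i=Y_i(T_i)$, and the potential outcomes are independent of $T_i$ given $X_i$ (Rosenbaum and Rubin, 1983). Write
$$\pi(x)=\mathbb P(T=1\mid X=x),\qquad \mathbb E\{Y(t)\mid X=x\}=K(x)+tL(x).$$
The target is the average treatment effect $\mu=\mathbb E L(X)$.

Let $J(\beta_0+\beta^\top x)$ be a working model for $\pi(x)$, such as logistic regression. Each unit is matched, with replacement, to the $M$ units of the other arm whose index $\beta^\top X$ is closest to its own. Ties are broken by label. If unit $i$ is used $C_i(\beta)$ times, the matching estimator is
$$\hat\mu_\beta=\frac1n\sum_{i=1}^n(2T_i-1)W_i(\beta)Y_i,\qquad W_i(\beta)=1+\frac{C_i(\beta)}M. \tag{1}$$
The imbalance of a function $f(x,t)\in\mathbb R^m$ in the matched sample is
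$$D(\beta;f)=\frac1{\sqrt n}\sum_{i=1}^n\big\{(2T_i-1)W_i(\beta)f(X_i,T_i)-f(X_i,1)+f(X_i,0)\big\}. \tag{2}$$

Take $f(x,t)=(h_1(x),\,t\,h_2(x))$ and replace $W_i$ by inverse propensity weights. Then $D=0$ becomes the system of optimal balancing conditions that Fan et al. (2021) derived for the covariate balancing propensity score (CBPS) of Imai and Ratkovic (2014). They showed that if $h_1$ spans $K$ and $h_2$ spans $L$, these conditions remove the bias from local misspecification and yield an efficient weighting estimator. Their efficiency result requires as many score parameters as conditions. They left the theory of matching on such a score as an open problem.

For matching, choosing the score by the balance it produces is long-standing advice (Dehejia and Wahba, 1999; Ho et al., 2007), and related searches have been automated (Diamond and Sekhon, 2013). The available limit theory concerns a single fit (Abadie and Imbens, 2016; He and Han, 2023; Kormos et al., 2023). It shows that score matching reaches the efficiency bound of Hahn (1998) only in special cases, for instance when the outcome regressions are functions of the score. It does not cover a search. The usual theory of estimating equations does not cover one either, because (2) is a step function of $\beta$ that is not stochastically equicontinuous.

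Our first contribution is a description of this step function (Section 2). Near the fitted coefficients, $D(\beta;f)$ is an affine function of $\beta$ plus a noise field. Given the data, this field behaves like $n^{(d-1)/2}$ independent Gaussian draws, down to the rarest events that so many draws would contain. Searching for balance is therefore rerandomization in the sense of Morgan and Rubin (2012), even though no treatment is reassigned. The description also gives the best attainable value of any Lipschitz balance criterion.

Our second contribution is to use the noise field for estimation. It can satisfy many more conditions than the score has parameters, and we find the exact amount of imbalance it can absorb (Section 3). With slowly growing numbers of conditions and matches, ordinary matching on the original parametric score becomes efficient without an outcome model (Section 4). Proofs are in the supplementary material.

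## 2 Matching under Locally Misspecified Propensity Score Models

We adopt the local misspecification model of Fan et al. (2021),
$$\pi(x)=J(\beta_0^*+\beta^{*\top}x)\exp\{\xi\,u(x)\}. \tag{3}$$
The magnitude $\xi$ is the only feature of the population that may change with $n$. We write $a\lesssim b$ if $|a|/b$ is bounded by a fixed power of $\log n$.

**Assumption 2.1.**

1. The dimension $d\ge2$ is fixed. The density of $X$ is supported on $[0,1]^d$, where it is Lipschitz and bounded away from zero.
2. Model (3) holds with $u$ Lipschitz and $|\xi|\le n^{-1/2}\log n$. The link $J:\mathbb R\to(0,1)$ is twice continuously differentiable. At least two coordinates of $\beta^*$ are nonzero.
3. The pilot estimator $\hat\beta$ does not use the outcomes, and $\hat\beta-\beta^*=O_p(n^{-1/2}+|\xi|)$.
4. The number of matches satisfies $M\lesssim1$.

Condition 3 covers maximum likelihood, CBPS and optimal CBPS under their usual regularity conditions. With probability tending to one, it places $\hat\beta$ well inside
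$$\mathcal B_n=\{\beta:\|\beta-\beta^*\|\le n^{-1/2}\log^2n\}.$$

We use two classes of nonrandom functions, both of which may depend on $n$. Call $f(x,t)\in\mathbb R^m$ *regular* if $m$, its supremum norm and its Lipschitz constant in $x$ are all $\lesssim1$. Call $g:\mathbb R^m\to(0,1]$ a *test function* if $\log g$ has Lipschitz constant $\lesssim1$. An example is $\exp\{-(\log n)^k\operatorname{dist}(\cdot,A)\}$, which approximates the indicator of an arbitrary set $A$.

Let $V=\beta^{*\top}X$, $e=\mathbb P(T=1\mid V)$ and $w=T/e+(1-T)/(1-e)$. The part of $f$ that matching on $V$ leaves uncontrolled is
$$f^\perp(x,t)=f(x,t)-\mathbb E\{f(X,T)\mid V=\beta^{*\top}x,\ T=t\}.$$
Put
$$\phi=(2T-1)wf^\perp(X,T)-f^\perp(X,1)+f^\perp(X,0),\qquad \psi=\frac{f^\perp(X,1)}e+\frac{f^\perp(X,0)}{1-e}.$$
The systematic part of the imbalance is
$$\Lambda(\beta)=U+\sqrt n\,H(\beta-\beta^*), \tag{4}$$
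where
$$U=\frac1{\sqrt n}\sum_{i=1}^n\phi_i,\qquad H=-\mathbb E\big[J'(\beta_0^*+V)\,\psi\,\{X-\mathbb E(X\mid V)\}^\top\big].$$
The noise has covariance
$$\Sigma=\frac1{2M}\,\mathbb E\big\{(w^2-1)f^\perp f^{\perp\top}\big\}. \tag{5}$$
We display the dependence on $f$ only when it is needed. Let $G\sim N(0,\Sigma)$ and $\zeta\sim N(0,I_d)$ be independent of each other and of the data. Let $\mathbb E^*$ denote expectation with the data held fixed. Finally, set
$$B_n=n^{(d-1)/2}.$$

**Theorem 2.1 (Matching as Rerandomization).** *Suppose Assumption 2.1 holds. Let $f$ be regular, let $g$ be a test function, and let $0<\omega\le1$ with $1/\omega\lesssim1$. For every $\eta,A>0$ there is $c>0$ such that, with probability $1-O(n^{-c})$, the following hold simultaneously for all $b\in\mathcal B_n$.*

1. *With $p(b)=\mathbb E^*g\{\Lambda(b)+\omega H\zeta+G\}$,*
$$\Big|\mathbb E^*g\{D(b+\omega\zeta/\sqrt n)\}-p(b)\Big|\le n^{-c}\Big\{p(b)+\frac{n^\eta}{B_n}\Big\}. \tag{6}$$
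2. *At the point $b$ itself,*
$$g\{D(b)\}\le n^\eta B_n\,\mathbb E^*g\{\Lambda(b)+G\}+n^{-A}. \tag{7}$$

*The constants depend on $f$ and $g$ only through the bounds in their definitions.*

Part 1 says that a pattern of imbalance with Gaussian probability well above $1/B_n$ occurs, within the one observed data set, with the correct relative frequency. Part 2 says that a pattern with probability well below $1/B_n$ does not occur at all. The exponent in $B_n$ is therefore exact. Its source is geometric: neighboring index values are about $1/n$ apart, so turning $\beta$ through a larger angle reshuffles the matches. The data determine each of the $d-1$ angles only to within $n^{-1/2}$.

The first consequence is the distribution of a match that has passed a balance check. Let $\Omega=\Sigma+\omega^2HH^\top$, and let $\Gamma\sim N(\Lambda(\hat\beta),\Omega)$ given the data.

**Corollary 2.1.** *Under the conditions of Theorem 2.1, draw $\beta=\hat\beta+\omega\zeta/\sqrt n$ repeatedly, accepting each draw with probability $g\{D(\beta)\}$. Let $\tilde\beta$ be the first accepted draw. Suppose that, for some $\eta>0$, $\mathbb E^*g(\Gamma)\ge n^\eta/B_n$ with probability tending to one. Then the acceptance rate is $\{1+o_p(1)\}\mathbb E^*g(\Gamma)$. For every nonrandom $\chi:\mathbb R^m\to[-1,1]$ with Lipschitz constant $\lesssim1$,*
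$$\mathbb E^*\chi\{D(\tilde\beta)\}=\frac{\mathbb E^*\{\chi(\Gamma)g(\Gamma)\}}{\mathbb E^*g(\Gamma)}+o_p(1).$$

The check $g$ may ignore some coordinates of $f$. The corollary thus also describes functions that were never checked, including the unknown outcome regression.

The second consequence concerns an exhaustive search. Fix $a>0$ and let $\hat{\mathcal B}=\{\beta:\|\beta-\hat\beta\|\le a/\sqrt n\}$.

**Theorem 2.2 (Best Attainable Balance).** *Suppose Assumption 2.1 holds with $M$ fixed, $f$ is regular and $\|\Sigma\|=O(1)$. Let $Q:\mathbb R^m\to\mathbb R$ be nonrandom and 1-Lipschitz. Let $q(\alpha)$ be the $\alpha$-quantile of $Q\{\Lambda(\hat\beta)+G\}$ given the data. Then*
$$\min_{\beta\in\hat{\mathcal B}}Q\{D(\beta)\}=q(1/B_n)+o_p(\sqrt{\log n}).$$

We can now say how many conditions a score of fixed dimension is able to meet.

**Corollary 2.2.** *Suppose in addition that $\xi=O(n^{-1/2})$ and that $f$ is standardized so that $\Sigma=I_m$. If $m=o(\log n)$, then $\min_{\hat{\mathcal B}}\|D(\beta)\|^2/m\to0$ in probability. If $m\ge\alpha\log n$ for a constant $\alpha>0$, then*
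$$\min_{\beta\in\hat{\mathcal B}}\frac{\|D(\beta)\|^2}m\ge\exp\Big(-1-\frac{d-1}\alpha\Big)-o_p(1).$$

## 3 The Balance-Tuned Matching Methodology

Let $h(x,t)=(h_1(x),\,t\,h_2(x))$, where $h_1$ and $h_2$ are fixed Lipschitz vectors of any length. The analogue of optimal CBPS for matching minimizes the imbalance of the matched sample itself:
$$\check\beta\in\arg\min_{\beta\in\hat{\mathcal B}}\|D(\beta;h)\|. \tag{8}$$
The minimum exists because there are finitely many matchings. Any measurable, outcome-free choice of minimizer may be used.

### 3.1 Theoretical Properties

Let $\varepsilon=Y-K(X)-TL(X)$ and $\sigma_t^2(x)=\operatorname{Var}\{Y(t)\mid X=x\}$.

**Assumption 3.1.** The functions $K$ and $L$ are Lipschitz, and $\mathbb E(\varepsilon^4\mid X,T)$ is bounded.

With $\pi$ evaluated at $\xi=0$, define
$$V_{\rm opt}=\mathbb E\Big[\frac{\sigma_1^2}{\pi}+\frac{\sigma_0^2}{1-\pi}+(L-\mu)^2\Big],\qquad V_M=\frac1{2M}\mathbb E\Big[\sigma_1^2\Big(\frac1\pi-\pi\Big)+\sigma_0^2\Big(\frac1{1-\pi}-1+\pi\Big)\Big].$$
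The first quantity is Hahn's bound. The second comes from the uneven reuse of units as matches. The next proposition isolates the part of the error that tuning can affect.

**Proposition 3.1.** *Suppose Assumptions 2.1 and 3.1 hold. Let $\bar\beta$ be any outcome-free, possibly randomized, choice that lies in $\mathcal B_n$ with probability tending to one. Define $\Xi_n$ by*
$$\sqrt n(\hat\mu_{\bar\beta}-\mu)=D(\bar\beta;K+tL)+\Xi_n. \tag{9}$$
*If $M$ is fixed, then $\Xi_n\xrightarrow{d}N(0,V_{\rm opt}+V_M)$. If $M\to\infty$, then*
$$\Xi_n=\frac1{\sqrt n}\sum_{i=1}^n\Big[\Big\{\frac{T_i}{\pi(X_i)}-\frac{1-T_i}{1-\pi(X_i)}\Big\}\varepsilon_i+L(X_i)-\mu\Big]+o_p(1). \tag{10}$$

Whether the imbalance of $h$ can be removed depends on the overidentification statistic
$$\mathcal J_n=\Lambda(\hat\beta;h)^\top\,\Sigma(h)^+\,\Lambda(\hat\beta;h),$$
where $+$ denotes the Moore–Penrose inverse.

**Theorem 3.1 (Sharp Threshold for Balance).** *Suppose Assumptions 2.1 and 3.1 hold with $M$ fixed, and let $\eta>0$.*

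1. *If $\mathcal J_n\le(d-1-\eta)\log n$ with probability tending to one, then $D(\check\beta;h)\xrightarrow{p}0$. If also $K\in\operatorname{span}(h_1)$ and $L\in\operatorname{span}(h_2)$, then*
$$\sqrt n(\hat\mu_{\check\beta}-\mu)\xrightarrow{d}N(0,V_{\rm opt}+V_M).$$
2. *If $\mathcal J_n\ge(d-1+\eta)\log n$ with probability tending to one, then there is $c>0$ such that $\|D(\check\beta;h)\|\ge c\sqrt{\log n}$ with probability tending to one.*

*In all cases $\mathcal J_n=O_p(1+n\xi^2)$.*

Part 1 therefore applies whenever $\xi=o\{(\log n/n)^{1/2}\}$. This range contains the correctly specified model and all root-$n$ alternatives. It also contains alternatives under which the systematic imbalance $\Lambda(\hat\beta)$ diverges. The number of conditions may exceed the number of parameters by any fixed amount.

**Remark 3.1 (Inference).** Let $\hat K$ and $\hat L$ be uniformly consistent, with residuals $\hat\varepsilon_i$. Add $n^{-1}\sum_iW_i(\bar\beta)^2\hat\varepsilon_i^2$ to the sample variance of $\hat L(X_i)$. The sum consistently estimates the limiting variance of $\Xi_n$. Wald intervals based on it are therefore asymptotically valid whenever the first term in (9) is $o_p(1)$.

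### 3.2 Comparison with Related Estimators

A smooth weighting estimator can generally solve only as many equations as it has parameters. For this reason Fan et al. (2021) recommend enlarging the score model as conditions are added. For matching, the local constraint is instead the budget $(d-1)\log n$.

There are other routes to more efficient matching. Lin, Ding and Han (2023) add a regression-based bias correction. Ulloa-Pérez, Carone and Luedtke (2024) augment the propensity model with an estimated covariate. Wang and Zubizarreta (2023) obtain efficiency without outcomes by choosing the matches directly under balance constraints. Our estimators remain nearest neighbor matches on the original score model, with coefficients within sampling error of the pilot.

King and Nielsen (2019) argue that score matching imitates a completely randomized experiment. Branson (2021) tests whether matched data may be analyzed as if they came from a balance-constrained design. Corollary 2.1 derives such a design from the matching algorithm. It parallels the limit theory of Li, Ding and Rubin (2018) for experiments, with the difference that $\Gamma$ is not centered. An accepted draw is one whose noise cancels the systematic imbalance $\Lambda(\hat\beta)$, so tuning reduces bias as well as variance. The order $\log n$ for the number of covariates also appears in the experimental theory of Wang and Li (2022).

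Our proofs start from the decomposition of Abadie and Imbens (2006, 2016), whose variance formula contains (5). We use the add-one martingale method of Penrose and Yukich (2001); see Shi et al. (2024) for Gaussian approximation of a single matching estimator. The first and second moment argument is the one familiar from the random energy model (Derrida, 1981). The new ingredients are the decorrelation of the noise across $\beta$ and a joint approximation with small *relative* error.

## 4 Nonparametric Balance-Tuned Matching

We now drop the outcome model. Fix a sequence of Lipschitz functions of $(x,t)$, each bounded by one, whose linear span is dense in $L_2$. Let $h$ consist of the first $m$ terms, and assume that it is regular. Trigonometric functions of $x$ and their products with $t$, ordered by frequency, meet these requirements.

The unchecked part of $K+tL$ now matters. By Theorem 2.2, the imbalance of a function at the worst $\beta$ exceeds its typical size by a factor of order $\sqrt{\log n}$. We avoid that factor by sampling among well-balanced matches. Draw $\beta=\hat\beta+\zeta/(\sqrt n\log n)$ repeatedly, and accept each draw with probability
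$$\exp\{-\|D(\beta;h)\|^2/(2\delta^2)\}. \tag{11}$$
Let $\tilde\beta$ be the first accepted draw.

**Theorem 4.1 (Efficiency without an Outcome Model).** *Suppose Assumptions 2.1 and 3.1 hold with $\xi=O(n^{-1/2})$. Let $1/\delta\lesssim1$ and*
$$m\to\infty,\qquad M\delta^2\to0,\qquad m\{M+\log(1/\delta)\}=o(\log n).$$

1. *Given the data, the expected number of draws is $n^{o_p(1)}$. Moreover, $\tilde\beta-\hat\beta=o_p(n^{-1/2})$.*
2. *For every fixed Lipschitz function $f(x,t)$, $D(\tilde\beta;f)\xrightarrow{p}0$.*
3. *If $M$ is fixed, then $\sqrt n(\hat\mu_{\tilde\beta}-\mu)\xrightarrow{d}N(0,V_{\rm opt}+V_M)$. If $M\to\infty$, then $\hat\mu_{\tilde\beta}$ is asymptotically linear with the efficient influence function, and*
$$\sqrt n(\hat\mu_{\tilde\beta}-\mu)\xrightarrow{d}N(0,V_{\rm opt}).$$

One admissible choice is $m=M=\lceil(\log n)^{1/3}\rceil$ and $\delta=1/M$. The tuning does not depend on $K$, $L$ or $u$. A single matched sample, fixed before the outcomes are seen, is thus efficient for every outcome satisfying Assumption 3.1. It has no first-order bias in any direction $u$.

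## 5 Conclusion

The sensitivity of a match to its score coefficients supplies $n^{(d-1)/2}$ effectively independent designs. Selecting among them for balance is rerandomization. Their number determines how many conditions can be met and how much misspecification can be absorbed, and it is large enough to make parametric score matching efficient.

The results are asymptotic, and we have not studied finite-sample performance. They concern continuous covariates, matching with replacement, and a search within one locally correct model. Discrete covariates, pair matching without replacement and searches across specifications require further work.

# Supplementary Material

## A Preliminaries

Write $O_i=(X_i,T_i)$, with law $P$, and $S_i=2T_i-1$. The vectors $\beta,\beta'$ are nonrandom and lie within $3n^{-1/2}\log^2n$ of $\beta^*$; all bounds are uniform over them. When $\beta$ is given, $V_i=\beta^\top X_i$. A subscript $\beta$ on $e,w,f^\perp,\phi,\psi$ means that $\beta^\top X$ replaces $V$ in the definition. Positive constants $c,C$ may change from line to line.

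A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event is *overwhelming* if its complement has negligible probability. We use the inequalities of Bernstein, McDiarmid and Efron–Stein and the Gaussian isoperimetric inequality (Boucheron et al., 2013).

By (3), $\pi$ is bounded away from zero and one, and $|\pi-e|\le C|\xi|$. Conditioning on $X$ gives $\mathbb E\phi_\beta=\mathbb E\{(\pi-e_\beta)\psi_\beta\}$. Hence every nonrandom scalar $f\in L_2$ satisfies
$$\Sigma(f)\asymp\frac{\|f^\perp\|_2^2}M,\qquad\|H(f)\|\le C\|f^\perp\|_2,\qquad\mathbb E\,U(f)^2\le C(1+n\xi^2)\|f^\perp\|_2^2. \tag{A.1}$$
Also $H\beta^*=0$.

**Lemma A.1.** *The joint density of $(\beta^\top X,T)$ at $(v,t)$ is bounded and Lipschitz in $(\beta,v)$. For small $\tau>0$ there is a set $I_\beta(\tau)$, the core, on which this density is at least $c\tau$, and*
$$\mathbb P\{\beta^\top X\notin I_\beta(\tau)\}\le C\tau^{d/(d-1)}.$$
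*Consider the conditional mean of a regular function given $\beta^\top X=v$, or given $\beta^\top X=v$ and $T=t$. If the density at $(\beta,v)$ is at least $c\tau$, moving to any $(\beta',v')$ of positive density changes this mean by $\lesssim(\|\beta-\beta'\|+|v-v'|)/\tau$.*

*Proof.* Say $\beta_1^*\beta_2^*\ne0$, and let $p_X$ be the density of $X$. For Lipschitz $k$, the measure $\mathbb E\{k(X);\beta^\top X\in dv\}$ has density
$$p_k(\beta,v)=\frac1{|\beta_1|}\int_{[0,1]^{d-1}}(kp_X)(x_1,x_{-1})1\{0\le x_1\le1\}\,dx_{-1},\qquad x_1=\frac{v-\beta_{-1}^\top x_{-1}}{\beta_1}.$$
Moving $(\beta,v)$ by $s$ moves $x_1$ by $O(s)$. It changes the indicator only for $x_2$ in a set of length $O(s)$. Thus $p_k$ is Lipschitz, with constant proportional to $\|k\|_\infty+\operatorname{Lip}(k)$. The conditional means are ratios of such densities and are $\lesssim1$, which gives the last assertion.

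Let $\bar p$ be the density of $\beta^\top X$ for uniform $X$. It is comparable to $p_1$. By Brunn's theorem, $\bar p^{1/(d-1)}$ is concave on its support. The part of the support where $\bar p<\tau$ therefore has length $O(\tau^{1/(d-1)})$. Take $I_\beta(\tau)=\{\bar p\ge\tau\}$. ∎

Taking $\tau=n^{-1/4}$ shows that these conditional means, and hence $w_\beta,f_\beta^\perp,\phi_\beta,\psi_\beta$, satisfy
$$\|\text{value at }\beta-\text{value at }\beta^*\|_{L_2(P)}\lesssim n^{-1/8}. \tag{A.2}$$

Let $F_\beta$ be the distribution function of $\beta^\top X$, and call $r_\beta(x)=F_\beta(\beta^\top x)$ the *rank* of $x$. Put $\ell=M\log^2n/n$. The *window* of unit $i$ consists of the units whose rank is within $\ell$ of its own. By Lemma A.1, if $\beta^\top x\in I_\beta(\tau)$ with $\tau\ge n^{-1/4}$, then
$$|r_\beta(x')-r_\beta(x)|\le4\ell\quad\text{implies}\quad|\beta^\top(x'-x)|\lesssim1/(n\tau). \tag{A.3}$$

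Let $\mathcal E_\beta$ be the event that every subinterval of $[0,1]$ of length $\ell/2$ contains at least $M+2$ ranks from each arm and at most $n\ell$ ranks in total. Bernstein's inequality on a grid of intervals shows that $\mathcal E_\beta$ is overwhelming. An *$s$-tie* is a pair of distinct units with $|V_i-V_k|\le s$, or a triple of distinct units with $|V_i+V_k-2V_j|\le s$.

**Lemma A.2.** *On $\mathcal E_\beta$, the following hold whenever $\|\beta'-\beta\|\le1/n$, for the full sample and for the sample with any one unit deleted.*

1. *Under $\beta'$, each window has at most $5n\ell$ units. Unit $i$ is used only by units in its window, and $W_i(\beta')$ is determined by that window. In particular $W_i(\beta')\lesssim1$.*
2. *We have $W_i(\beta')=W_i(\beta)$ unless the units within $\beta$-rank distance $2\ell$ of $i$ contain an $s$-tie, where $s=2\sqrt d\,\|\beta'-\beta\|$.*

*Moreover, on an overwhelming event, only $\lesssim1$ weights vary over the ball $\|\beta'-\beta\|\le n^{-4}$.*

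*Proof.* Ranks under $\beta$ and $\beta'$ differ by $O(1/n)=o(\ell)$, which gives the bound on window size. It also shows that each half of a window either reaches the end of $[0,1]$ or has $M$ units from each arm in its interior.

Apart from exact ties, a unit $j$ of the other arm uses $i$ precisely when fewer than $M$ units of $i$'s arm lie strictly between $V_i$ and $2V_j-V_i$. If that interval extends to a unit outside the window, it already contains $M$ such units inside the window. This proves part 1.

The comparisons involved depend only on the signs of $V_k-V_i$ and $V_k+V_i-2V_j$. These quantities move by at most $s$, which proves part 2.

A given pair or triple is an $s$-tie with probability $O(s)$. For $s=2\sqrt d\,n^{-4}$, the probability of finding $k$ disjoint ties is therefore at most $(C/n)^k$. Take $k=\lceil\log n\rceil$ and consider a maximal disjoint family. On an overwhelming event, every tie meets a set of at most $3k$ units. Only weights within rank distance $2\ell$ of this set can vary. ∎

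Let $W_i^\circ$ be the weight computed from the window of $i$ alone, by the rule in the preceding proof. Define
$$\Theta_i=\{W_i^\circ-w_\beta(O_i)\}\,1\{\text{the window of }i\text{ has at most }5n\ell\text{ units}\},$$
$$N_\beta=\frac1{\sqrt n}\sum_iS_i\Theta_if_\beta^\perp(O_i).$$
On $\mathcal E_\beta$, $\Theta_i=W_i(\beta)-w_\beta(O_i)$ almost surely. The $\Theta_i$ are functions of $(V_j,T_j)_{j\le n}$. Given these variables, the $f_\beta^\perp(O_i)$ are independent and centered, so $\mathbb EN_\beta=0$.

Let $\Delta_\beta(o)$ be the change in $\sqrt nN_\beta$ when a point $o=(x,t)$ is added to $n-1$ others. It depends on the others only through those in the slab
$$\mathcal S_\beta(o)=\{(x',t'):|r_\beta(x')-r_\beta(x)|\le2\ell\}.$$
Furthermore $\|\Delta_\beta(o)\|\lesssim1$ for every configuration. Indeed, if one half of the window of $o$ contains a unit whose $\Theta_i$ changes, that half contains at most $5n\ell$ units.

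**Lemma A.3.** *Uniformly on the event $V_1\in I_\beta(n^{-1/4})$,*
$$\mathbb E(\Theta_1\mid O_1)=O(n^{-c}),\qquad\mathbb E(\Theta_1^2\mid O_1)=\frac{w_\beta(O_1)^2-1}{2M}+O(n^{-c}).$$

*Proof.* By Lemma A.1 and (A.3), the relative variation of each arm's density across the window is $\lesssim n^{-1/2}$. The other index values in the window are therefore within total variation distance $\lesssim n^{-1/2}$ of two independent homogeneous Poisson processes. The ratio of the other arm's intensity to that of unit 1's arm is $\rho=w_\beta(O_1)-1$. Since $\Theta_1\lesssim1$, we may compute in this Poisson model. There, the truncation and the restriction to the window have negligible effect.

Rescale so that unit 1's arm has intensity one. The locations that use unit 1 form an interval whose length is half a sum of $2M$ independent standard exponentials. Thus $C_1$ has mean $\rho M$ and variance $\rho M+\rho^2M/2$. It follows that $W_1$ has mean $1+\rho$ and variance $\{(1+\rho)^2-1\}/(2M)$. ∎

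**Lemma A.4.** *On an overwhelming event, $\|D(\beta)-\Lambda(\beta)-N_\beta\|\le n^{-c}$.*

*Proof.* Let $\bar f(v,t)=\mathbb E(f\mid\beta^\top X=v,T=t)$. On $\mathcal E_\beta$, substituting $f=\bar f+f_\beta^\perp$ into (2) gives
$$D(\beta)=\frac1{\sqrt n}\sum_i\phi_\beta(O_i)+N_\beta+\frac R{\sqrt n},\qquad R=\frac1M\sum_j\sum_{i\text{ used by }j}S_i\{\bar f(V_i,T_i)-\bar f(V_j,T_i)\}.$$
Each gap between consecutive index values is crossed by $\lesssim1$ matches, so the total length of all matches is $\lesssim1$. Take $\tau=n^{-1/2+1/(4d)}$, and separate the units $j$ inside and outside $I_\beta(\tau)$. Lemma A.1 and Bernstein's inequality give, on an overwhelming event,
$$\|R\|\lesssim\tau^{-1}+n\tau^{d/(d-1)}\le2n^{1/2-1/(4d)}.$$
By (A.2) and Bernstein's inequality, the centered version of $n^{-1/2}\sum_i(\phi_\beta-\phi)(O_i)$ is $O(n^{-c})$ on an overwhelming event.

It remains to compute the mean. Let $s=\sqrt n(\beta-\beta^*)$, and define the regular function
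$$k_s(x)=\sqrt n\,\xi\,J(\beta_0^*+\beta^{*\top}x)u(x)-J'(\beta_0^*+\beta^{*\top}x)\,s^\top x.$$
Taylor expansion gives $\pi(x)=J(\beta_0^*+\beta^\top x)+n^{-1/2}k_s(x)$, with error $\lesssim1/n$. Hence $\sqrt n(\pi-e_\beta)=k_s-\mathbb E(k_s\mid\beta^\top X)$, with error $\lesssim n^{-1/2}$. By (A.2),
$$\sqrt n\,\mathbb E\phi_\beta=\mathbb E\big[\{k_s-\mathbb E(k_s\mid V)\}\psi\big]+O(n^{-c}).$$
Subtracting the same expression at $s=0$ leaves $Hs+O(n^{-c})$. ∎

Let $\mathcal F_k=\sigma(O_1,\dots,O_k)$. When $o$ is added to $(O_j)_{j\ne k}$, put $a_{k\beta}(o)=\mathbb E\{\Delta_\beta(o)\mid\mathcal F_{k-1}\}$. The $k$th martingale difference of $N_\beta$ is then
$$n^{-1/2}\Big\{a_{k\beta}(O_k)-\int a_{k\beta}\,dP\Big\}. \tag{A.4}$$
We have $\|a_{k\beta}(o)\|\lesssim1$. Changing $O_j$ affects $a_{k\beta}(o)$ only if the old or the new value lies in $\mathcal S_\beta(o)$.

For $0<\kappa<1/4$, call $\beta$ and $\beta'$ *$\kappa$-separated* if the sine of the angle between them is at least $n^{-1+\kappa}$.

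**Lemma A.5.** *We have $\operatorname{Var}(N_\beta)=\Sigma+O(n^{-c})$ and $\operatorname{Cov}(N_\beta,U)=O(n^{-c})$. If $\beta,\beta'$ are $\kappa$-separated, then $\operatorname{Cov}(N_\beta,N_{\beta'})=O(n^{-c})$, with $c$ depending on $\kappa$.*

*Proof.* Conditional independence gives $\operatorname{Var}(N_\beta)=\mathbb E(\Theta_1^2f_\beta^\perp f_\beta^{\perp\top})$. The first claim follows from Lemma A.3 and (A.2).

Let $\bar\Delta_\beta(o)=\mathbb E\Delta_\beta(o)$. A change in another unit's weight multiplies that unit's conditionally centered residual, so it contributes nothing to this mean. Thus $\bar\Delta_\beta(O_1)=S_1\mathbb E(\Theta_1\mid O_1)f_\beta^\perp(O_1)$, whose $L_2$ norm is $O(n^{-c})$. The second claim follows because $\operatorname{Cov}(N_\beta,U)=\operatorname{Cov}\{\bar\Delta_\beta(O_1),\phi(O_1)\}$.

By (A.4), $\operatorname{Cov}(N_\beta,N_{\beta'})$ is the average over $k$ of
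$$\int\mathbb E\{a_{k\beta}(o)a_{k\beta'}(o)^\top\}\,dP(o)-\iint\mathbb E\{a_{k\beta}(o)a_{k\beta'}(o')^\top\}\,dP(o)\,dP(o').$$
Since $\mathbb Ea_{k\beta}(o)=\bar\Delta_\beta(o)$, replacing the product moments by covariances costs $O(n^{-c})$. The $j$th martingale difference of $a_{k\beta}(o)$ has norm $\lesssim1\{O_j\in\mathcal S_\beta(o)\}+\ell$. Therefore
$$\|\operatorname{Cov}\{a_{k\beta}(o),a_{k\beta'}(o')\}\|\lesssim nP\{\mathcal S_\beta(o)\cap\mathcal S_{\beta'}(o')\}+n\ell^2.$$
The integral of the right side over independent $o,o'$ is $\lesssim1/n$.

For $o'=o$, take $\tau=n^{-\kappa/4}$. Points outside either core have probability $O(\tau)$, and the right side is $\lesssim1$ there. For points in both cores, (A.3) shows that the slabs have width $\lesssim1/(n\tau)$. By separation, their intersection has probability $\lesssim(n\tau)^{-2}n^{1-\kappa}$. The integral is therefore $\lesssim\tau+n^{-\kappa}\tau^{-2}\le2n^{-\kappa/4}$. ∎

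**Lemma A.6.** *Let $Z=(U,N_\beta,N_{\beta'})$, and let $g$ be a test function on $\mathbb R^{3m}$. If $Z^*$ is Gaussian with the mean and covariance of $Z$, then*
$$\mathbb Eg(Z)=\{1+O(n^{-c})\}\,\mathbb Eg(Z^*)+\text{negligible}. \tag{A.5}$$
*If $\beta,\beta'$ are $\kappa$-separated, (A.5) also holds with $Z^*$ replaced by $(U,G,G')$, where $G'$ is an independent copy of $G$. If $g$ ignores its last block, this second form needs no separation.*

*Proof.* Convolve $\log g$ with a Gaussian kernel of standard deviation $n^{-1/10}$. This changes $\log g$ by $\lesssim n^{-1/10}$. We may therefore assume that
$$\|\nabla g\|\lesssim g,\qquad\|\nabla^2g\|+\|\nabla^3g\|\lesssim n^{1/5}g. \tag{A.6}$$

Let $Z_k=\mathbb E(Z\mid\mathcal F_k)$ and $\Upsilon_k=\operatorname{Var}(Z_k\mid\mathcal F_{k-1})$. By (A.4), $\|Z_k-Z_{k-1}\|\lesssim n^{-1/2}$. Moreover, $n\Upsilon_k$ is the covariance matrix of $(\phi,a_{k\beta},a_{k\beta'})(o)$ for $o\sim P$. Changing one earlier observation alters this vector only on a set of $P$-measure $O(\ell)$, and so alters $n\Upsilon_k$ by $\lesssim1/n$. McDiarmid's inequality gives $\|\Upsilon_k-\mathbb E\Upsilon_k\|\lesssim n^{-3/2}$ on an overwhelming event.

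Let $G_k\sim N(0,\mathbb E\Upsilon_k)$ be independent, and put $g_k(y)=\mathbb Eg(y+G_{k+1}+\dots+G_n)$. Each $g_k$ inherits (A.6). In particular $g_k(y+z)/g_k(y)$ lies between $e^{-\lambda\|z\|}$ and $e^{\lambda\|z\|}$ for some $\lambda\lesssim1$, and $g_k\le2g_{k-1}$ for large $n$.

Expand $g_k(Z_k)$ and $g_k(Z_{k-1}+G_k)$ around $Z_{k-1}$, and take conditional expectations. The linear terms vanish, and the quadratic terms differ only through $\Upsilon_k-\mathbb E\Upsilon_k$. The remainders are $\lesssim n^{1/5-3/2}g_k(Z_{k-1})$. Hence, for large $n$,
$$|\mathbb Eg_k(Z_k)-\mathbb Eg_{k-1}(Z_{k-1})|\le n^{-5/4}\,\mathbb Eg_{k-1}(Z_{k-1})+\text{negligible}.$$
Iterating over $k$ proves (A.5).

For positive semidefinite matrices, $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$. By Lemma A.5, $Z^*$ can thus be coupled with $(U^*,G,G')$ to within $n^{-c}$ on an overwhelming event. Here $U^*$ is Gaussian, has the mean and covariance of $U$, and is independent of $G,G'$. On that event, the coupling changes $g$ by a factor $1+O(n^{-c})$. Finally, apply (A.5) to the test function $y\mapsto\mathbb Eg(y,G,G')$ to replace $U^*$ by $U$. ∎

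By rescaling, the lemma also applies to a test function multiplied by any fixed power of $n$.

**Lemma A.7.** *Fix $k>0$ and $0<\kappa<1/4$. On an overwhelming event, $\|D(\beta)-D(\beta')\|\le2(\log n)^{-k}$ simultaneously for all $\beta,\beta'$ with $\|\beta-\beta'\|\le n^{-1-\kappa}$.*

*Proof.* By the last part of Lemma A.2, moving to the nearest point of an $n^{-4}$-net changes $D$ by $\lesssim n^{-1/2}$. The net has polynomial size. It therefore suffices to treat one pair with $\|\beta-\beta'\|\le2n^{-1-\kappa}$. By Lemma A.4, we need only bound $N_\beta-N_{\beta'}$.

The Efron–Stein inequality gives
$$\mathbb E\|N_\beta-N_{\beta'}\|^2\le\mathbb E\|\Delta_\beta(O_1)-\Delta_{\beta'}(O_1)\|^2.$$
Let $s=4\sqrt d\,n^{-1-\kappa}$. By a union bound, an $s$-tie occurs within rank distance $4\ell$ of unit 1 with probability $O\{s(n+n^2\ell+n^3\ell^2)\}\lesssim n^{-\kappa}$.

Suppose that there is no such tie, that $\mathcal E_\beta$ holds, and that $V_1\in I_\beta(n^{-1/4})$. By Lemma A.2, all weights affected by unit 1 are then the same under $\beta$ and $\beta'$, both with and without unit 1. By Lemma A.1, the corresponding values of $w_\beta$ and $f_\beta^\perp$ change by $\lesssim n^{-3/4}$. Hence $\mathbb E\|N_\beta-N_{\beta'}\|^2\lesssim n^{-\kappa}$.

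Now apply (A.5) to
$$g(y_0,y,y')=\exp\big[-(\log n)^{k+2}\{(\log n)^{-k}-\|y-y'\|\}_+\big].$$
Its Gaussian expectation is negligible, and it equals one when $\|y-y'\|\ge(\log n)^{-k}$. ∎

## B Proof of Results in Section 2

### B.1 Proof of Theorem 2.1

We may assume $\eta<1/4$. Put $\kappa=\eta/(2d)$ and $\beta_s=\beta^*+s/\sqrt n$. By Lemma A.4, Lemma A.6 remains true with $D(\beta)-\Lambda(\beta)$ in place of $N_\beta$.

*Part 1.* First fix $b$. Let $\nu$ be the law $N\{\sqrt n(b-\beta^*),\omega^2I\}$ restricted to $\|s\|\le2\log^2n$. The discarded mass is negligible, and the density of $\nu$ is $\lesssim1$. Define
$$\Psi=\int g\{D(\beta_s)\}\,\nu(ds),\qquad p_0(U)=\int\mathbb E^*g(U+Hs+G)\,\nu(ds),\qquad k(U)=\frac1{p_0(U)+n^\eta/B_n}.$$
The logarithms of $p_0$ and $k$ have Lipschitz constants $\lesssim1$. Also $k\le B_n/n^\eta$ and $kp_0\le1$. Applying Lemma A.6 at one point and integrating over $s$ gives
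$$\mathbb E(k^2p_0\Psi)=\mathbb E(k^2p_0^2)+O(n^{-c}),\qquad\mathbb E(k^2\Psi)\le2B_n/n^\eta.$$

Write $\mathbb E(k^2\Psi^2)$ as a double integral over $(s,s')$. By Lemma A.6, the $\kappa$-separated pairs contribute at most $\mathbb E(k^2p_0^2)+O(n^{-c})$. For a given $s$, the remaining $s'$ lie within $O(n^{-1/2+\kappa})$ of a line. They therefore have $\nu$-measure $\lesssim n^{\kappa(d-1)}/B_n$. Bounding the second factor $g$ by one, these pairs contribute $\lesssim n^{\kappa(d-1)-\eta}\le n^{-\eta/2}$. Altogether,
$$\mathbb E\{k^2(\Psi-p_0)^2\}=O(n^{-c_1})$$
for some $c_1>0$.

Chebyshev's inequality now gives $k|\Psi-p_0|\le n^{-c_1/4}$, except with probability $O(n^{-c_1/2})$. Take a union bound over a grid for $\sqrt n(b-\beta^*)$ of mesh $n^{-c_1/(4d)}$. Moving the center to the nearest grid point changes the density of $\nu$ by a factor $1+O(n^{-c})$ throughout its support. This proves (6) for all $b$.

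*Part 2.* Let $b^\circ=\|\beta^*\|b/\|b\|$. Matching is invariant to scale, so $D(b^\circ)=D(b)$. Since $H\beta^*=0$, we also have $\|\Lambda(b^\circ)-\Lambda(b)\|\lesssim n^{-1/2}$.

The points $b^\circ$ lie in a spherical cap that has an $n^{-1-\kappa}$-net of size $\lesssim B_nn^{\eta/2}$. At each net point $\beta$, Lemma A.6 gives
$$\mathbb E\Big[\frac{g\{D(\beta)\}}{\mathbb E^*g\{\Lambda(\beta)+G\}+n^{-A-d}}\Big]\le2.$$
By Markov's inequality and a union bound, all these ratios are at most $n^\eta B_n/2$, except with probability $O(n^{-c})$. Apply Lemma A.7 with $k$ so large that $(\log n)^{-k}\operatorname{Lip}(\log g)\to0$. The ratio at any $b$ is then at most twice the ratio at the net point nearest to $b^\circ$. This proves (7). ∎

### B.2 Proof of Corollary 2.1

Rejection sampling gives $\mathbb E^*\chi\{D(\tilde\beta)\}=\mathbb E^*[(\chi g)\{D(\beta)\}]/\mathbb E^*g\{D(\beta)\}$. Apply (6) at $b=\hat\beta$ to the test functions $g$ and $g(2+\chi)/3$, and take the ratio. ∎

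### B.3 Proof of Theorem 2.2

Assume $Q(0)=0$ and fix a small $\eta>0$. By (A.1), $\|H\|=O(1)$. With probability tending to one, the quantiles used below are $\lesssim1$. Apply Theorem 2.1, with $\omega=(\log n)^{-2}$, simultaneously to the test functions
$$g_j=\exp\{-(\log n)^2(Q-j)_+\}$$
for all integers $j$ in that range. Each $g_j$ equals one on $\{Q\le j\}$ and is negligible on $\{Q\ge j+1\}$.

First take $j=\lceil q(n^\eta/B_n)\rceil+1$. Then $p(\hat\beta)\ge n^\eta/(2B_n)$, so (6) shows that the average of $g_j\{D(\beta)\}$ over the draws is at least $n^\eta/(3B_n)$. A draw leaves $\hat{\mathcal B}$ with negligible probability. Hence some $\beta\in\hat{\mathcal B}$ has $Q\{D(\beta)\}<j+1$.

Next take $j=\lfloor q(n^{-2\eta}/B_n)-a\|H\|\rfloor-2$. For every $\beta\in\hat{\mathcal B}$, we have $\mathbb E^*g_j\{\Lambda(\beta)+G\}\le2n^{-2\eta}/B_n$. By (7), $g_j\{D(\beta)\}<1$, and so $Q\{D(\beta)\}>j$.

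The minimum thus lies between $q(n^{-2\eta}/B_n)-O(1)$ and $q(n^\eta/B_n)+O(1)$. For $\alpha<\alpha'$, Gaussian isoperimetry gives
$$q(\alpha')-q(\alpha)\le\|\Sigma\|^{1/2}\{\Phi^{-1}(\alpha')-\Phi^{-1}(\alpha)\},$$
where $\Phi$ is the standard normal distribution function. The two endpoints therefore differ by $O(\eta\sqrt{\log n})$. Since $\eta$ is arbitrary, the theorem follows. ∎

### B.4 Proof of Corollary 2.2

We first record the properties of rule (11) for an arbitrary regular $h$. Let $\omega=1/\log n$, $1/\delta\lesssim1$ and $g(y)=\exp\{-\|y\|^2/(2\delta^2)\}$. A Gaussian integral gives $\mathbb E^*g(\Gamma)=\exp(-\mathcal C_n/2)$, where
$$\mathcal C_n=\log\det(I+\Omega/\delta^2)+\Lambda(\hat\beta)^\top(\Omega+\delta^2I)^{-1}\Lambda(\hat\beta).$$

**Lemma B.1.** *We have*
$$\mathcal C_n\le m\log\Big(1+\frac{\operatorname{tr}\Omega}{m\delta^2}\Big)+\mathcal J_n,\qquad\mathcal J_n=O_p\{mM(1+n\xi^2)\}.$$
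*Suppose that, for some $\eta>0$, $\mathcal C_n\le(d-1-\eta)\log n$ with probability tending to one. Then the conclusions of Corollary 2.1 hold for rule (11), including when unchecked regular functions are appended to $h$. Moreover $\tilde\beta-\hat\beta=o_p(n^{-1/2})$, and with probability tending to one,*
$$\min_{\hat{\mathcal B}}\|D(\beta;h)\|^2\le\delta^2(\mathcal C_n+2). \tag{B.1}$$

*Proof.* By (A.1), $\Lambda(\hat\beta)$ lies in the range of $\Sigma$ almost surely. The first bound follows from this fact, $\Omega\succeq\Sigma$ and concavity of the logarithm. For the second, apply (A.1) to each coordinate of $(\Sigma^+)^{1/2}h$.

The function $\max(g,e^{-\log^2n})$ is a test function and differs negligibly from $g$, so Corollary 2.1 applies. With probability tending to one, the acceptance rate exceeds $1/B_n$. The accepted $\zeta$ is then $O_p(\sqrt{\log n})$, which gives the bound on $\tilde\beta-\hat\beta$.

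Finally, the acceptance rate is $\{1+o_p(1)\}e^{-\mathcal C_n/2}$, and draws outside $\hat{\mathcal B}$ contribute negligibly to it. Some $\beta\in\hat{\mathcal B}$ must therefore have $g\{D(\beta)\}\ge e^{-\mathcal C_n/2-1}$, which is (B.1). ∎

Now suppose $m=o(\log n)$, and take $h=f$. Let $\delta\to0$ so slowly that $1/\delta\le\log n$ and $m\log(1/\delta)=o(\log n)$. Then $\mathcal C_n=O_p\{m\log(1/\delta)\}$. By (B.1),
$$\min_{\hat{\mathcal B}}\|D\|^2/m=O_p\{\delta^2\log(1/\delta)\}=o_p(1).$$

For the lower bound, any ball of radius $x\sqrt m$ has standard Gaussian measure at most $(x\sqrt e)^m$. This follows by multiplying its volume by the maximum of the density. With $Q=\|\cdot\|$, we obtain $q(1/B_n)\ge\sqrt m\,e^{-1/2}B_n^{-1/m}$. When $m\ge\alpha\log n$, the error in Theorem 2.2 is $o_p(\sqrt m)$, and the claim follows. ∎

## C Proof of Results in Section 3

### C.1 Proof of Proposition 3.1

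Let $k(x,t)$ be nonrandom and uniformly bounded, and let $j\in\{1,2\}$. The average of $\{w_\beta(O_i)+\Theta_i\}^jk(O_i)$ changes by $\lesssim1/n$ when one observation changes. By McDiarmid's inequality, it is within $n^{-1/3}$ of its mean on an overwhelming event. Lemma A.3 and (A.2) evaluate that mean. A union bound over an $n^{-4}$-net, followed by Lemma A.2, gives uniformly over $\mathcal B_n$
$$\frac1n\sum_iW_ik(O_i)=\mathbb E(wk)+o_p(1),\qquad\frac1n\sum_iW_i^2k(O_i)=\mathbb E\Big\{\Big(w^2+\frac{w^2-1}{2M}\Big)k\Big\}+o_p(1). \tag{C.1}$$
The same net shows that $\sup_{\mathcal B_n}\max_iW_i\lesssim1$ on an overwhelming event.

By (1) and (2),
$$\Xi_n=\frac1{\sqrt n}\sum_iS_iW_i(\bar\beta)\varepsilon_i+\frac1{\sqrt n}\sum_i\{L(X_i)-\mu\}.$$
Condition on $(O_i)_{i\le n}$ and $\bar\beta$. The second sum is then fixed, and the $\varepsilon_i$ are independent and centered.

For fixed $M$, (C.1) shows that the conditional variance of the first sum tends to $\mathbb E\{\sigma_1^2/\pi+\sigma_0^2/(1-\pi)\}+V_M$. The fourth moments of its terms sum to $\lesssim1/n$. Apply Lyapunov's theorem conditionally to the first sum and the ordinary central limit theorem to the second. Factoring the characteristic function gives the stated limit.

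If $M\to\infty$, (C.1) gives $n^{-1}\sum_i\{W_i(\bar\beta)-w(O_i)\}^2\to0$ in probability. Together with $|e-\pi|\le C|\xi|$, a conditional variance bound yields (10).

For Remark 3.1, the conditional variance of $n^{-1}\sum_iW_i^2\varepsilon_i^2$ is $\lesssim1/n$. Since $n^{-1}\sum_iW_i^2=O_p(1)$, replacing $\varepsilon_i$ by $\hat\varepsilon_i$ changes this average by $o_p(1)$. ∎

### C.2 Proof of Theorem 3.1

The order of $\mathcal J_n$ is given by Lemma B.1.

For part 1, apply that lemma with $\delta=1/\log n$. Then $\mathcal C_n\le\mathcal J_n+O(\log\log n)$, so (B.1) gives $\|D(\check\beta;h)\|^2=O_p(1/\log n)$. If $K+tL$ is a linear combination of the coordinates of $h$, its imbalance is also $o_p(1)$. Proposition 3.1 gives the limit.

For part 2, (A.1) shows that $z^\top\Sigma z$ is comparable to the squared $L_2(P)$ distance from $z^\top h$ to the functions of $(V,T)$. The laws $P$ have uniformly bounded density ratios as $n$ varies, so this is comparable to a fixed quadratic form in $z$. Hence $\|\Sigma^+\|=O(1)$.

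Apply Theorem 2.2 to $f=(\Sigma^+)^{1/2}h$ with $Q=\|\cdot\|$. Projecting onto the direction of $\Lambda(\hat\beta;f)$ gives
$$q(1/B_n)\ge\mathcal J_n^{1/2}+\Phi^{-1}(1/B_n)\ge\mathcal J_n^{1/2}-\sqrt{(d-1)\log n}.$$
Under the hypothesis of part 2, the right side is at least a positive multiple of $\sqrt{\log n}$. Since $\|D(\beta;f)\|\le C\|D(\beta;h)\|$, the claim follows. ∎

## D Proof of Results in Section 4

The conditions of Theorem 4.1 imply $\omega^2=(\log n)^{-2}\le1/M$ for large $n$. By (A.1), $\Omega(f)\asymp\|f^\perp\|_2^2/M$ for scalar $f$, and $\operatorname{tr}\Omega(h)=O(m)$. Lemma B.1 gives
$$\mathcal C_n=O_p[m\{M+\log(1/\delta)\}]=o_p(\log n).$$
The expected number of draws is $\{1+o_p(1)\}e^{\mathcal C_n/2}$, and part 1 follows from that lemma.

For part 2, take $f$ scalar and append it to $h$. Weighting the law of $(\Gamma_h,\Gamma_f)$ by (11) is the same as conditioning on $\Gamma_h+\delta\zeta'=0$, where $\zeta'\sim N(0,I_m)$ is independent. By Gaussian regression, the conditional law of $\Gamma_f$ is
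$$N\{\Lambda(\hat\beta;f-\gamma_n^\top h),\ v_n\},\qquad v_n=\min_\gamma\big\{\Omega(f-\gamma^\top h)+\delta^2\|\gamma\|^2\big\},$$
where $\gamma_n$ is the nonrandom minimizer.

For any fixed $\gamma$ with finitely many nonzero entries,
$$Mv_n\le C\|f-\gamma^\top h\|_2^2+M\delta^2\|\gamma\|^2$$
once $m$ is large enough. The span of the sequence is dense and $M\delta^2\to0$, so $Mv_n\to0$. It follows that $\|(f-\gamma_n^\top h)^\perp\|_2^2\le CMv_n\to0$. By (A.1) and $\hat\beta-\beta^*=O_p(n^{-1/2})$, the conditional mean is $o_p(1)$. The conditional variance $v_n$ also tends to zero. Corollary 2.1, applied through Lemma B.1 with $\chi(y_h,y_f)=\min(1,|y_f|)$, gives $D(\tilde\beta;f)\to0$ in probability.

For part 3, take $f=K+tL$ in part 2 and apply Proposition 3.1. ∎
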